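# Convergence of DC Algorithms in Polynomial Programming: The Cubic Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the problems of minimizing a polynomial of degree at most $d$ under linear constraints and at most $s$ nonlinear convex polynomial constraints. It is proved that solvability forces all DCA sequences to converge, throughout this class, if and only if $d\le1$ or $d+s\le 3$. The result covers every polynomial DC decomposition with a strongly convex first component, and it needs no boundedness, coercivity, or constraint qualification. The main tool is a positivity theorem: a cubic polynomial is nonnegative on a polyhedron if and only if the polyhedron is a finite union of generalized simplices on which its Bernstein coefficients are nonnegative. This gives a Łojasiewicz inequality valid on the whole polyhedron. At minimizers, it gives the Łojasiewicz exponent $2/3$ and an error bound with exponent $1/3$, both sharp and independent of the dimension. Hence DCA sequences tending to local solutions of cubic programs converge at the rate $O(1/k)$. Locally unique solutions are asymptotically stable for every admissible decomposition parameter.

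## 1. Introduction

The DC algorithm (DCA) of Pham Dinh and Le Thi [25] minimizes a difference of convex functions by solving a sequence of convex programs. Every cluster point of a DCA sequence is a Karush-Kuhn-Tucker (KKT) point, but the general theory does not guarantee that a cluster point exists.

For indefinite quadratic programs under linear constraints, Le Thi, Pham Dinh, and Yen [19, p. 489] conjectured that *the existence of a solution makes all DCA sequences bounded*. Tuan [27] proved this, with $R$-linear convergence, for the Projection DC decomposition algorithm. Cuong, Lim, and Yen [10] did so for the Proximal DC decomposition algorithm. Both proofs rest on the error bound of Luo and Tseng [22] for affine variational inequalities.

For more general data, the standard convergence theorems assume that the sequence is bounded [3, 18], or that the continuous gradient trajectories are [12]. As noted in [10], the classical Łojasiewicz inequality cannot supply this hypothesis. It is therefore natural to ask for which nonconvex problems solvability alone implies convergence.

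Our first aim is to answer this question for polynomial objectives of degree at most $d$, with any number of linear constraints and at most $s$ convex polynomial constraints of arbitrary degree. We prove that *all DCA sequences of all solvable problems in this class converge if and only if $d\le1$ or $d+s\le3$.* The two new positive cases are:

- cubic programs over polyhedra;
- indefinite quadratic programs over a polyhedron with one convex polynomial constraint.

In these cases it was known that a finite infimum is attained. For cubic programs this is due to Andronov, Belousov, and Shironin [2]; see Klatte [13]. For one convex quadratic constraint it is due to Luo and Zhang [23]. For one convex polynomial constraint it was conjectured by Belousov and Klatte [5] and recently proved by Lee, Li, and Pham [16]. Our convergence theorem implies these existence theorems.

The Luo-Tseng error bound fails for cubic programs. We replace it by one-sided Łojasiewicz inequalities that hold uniformly on unbounded sets. Related inequalities with the weight $\|x\|$ were studied for smooth functions by D'Acunto and Grandjean [11].

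Our second aim is to explain why the degree three is special. We show that *every cubic polynomial which is nonnegative on a polyhedron has a finite certificate of nonnegativity in the Bernstein basis.* Such certificates are known for strictly positive polynomials on a simplex [17], and they underlie the copositivity tests in [7, 9]. Zeros can obstruct them, as a quartic example of Sloth [26] shows. Our theorem allows both zeros and unbounded polyhedra.

Our third aim concerns rates and stability. Quadratic programs have an error bound with exponent $1/2$ [21]. The general estimates for higher degrees [4, 20] hold on compact sets, with exponents that degenerate exponentially with the dimension. We prove that *cubic programs have the error bound exponent $1/3$, and the Łojasiewicz exponent $2/3$ at their minimizers, in every dimension.* We also prove that their locally unique solutions are asymptotically stable. In the quadratic case this removes the condition $\rho>\|Q\|$ from [10, Theorem 4.4], which answers a question raised in that paper.

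Section 2 describes the algorithm and collects some tools. Sections 3 and 4 establish the positivity theorem and the Łojasiewicz inequalities. Convergence is proved in Section 5, and rates and stability in Section 6. Section 7 shows that the results are sharp.

## 2. Preliminaries

Consider the problem
$$\min\{f(x): x\in C\},\qquad C:=\{x\in P:\gamma_1(x)\le0,\dots,\gamma_s(x)\le 0\}\ne\emptyset, \tag{2.1}$$
where $P=\{x\in\mathbb R^n: Ax\ge b\}$, $f$ is a polynomial, and the $\gamma_i$ are convex polynomials. If $s=0$ and $\deg f\le3$, we call (2.1) a *cubic program*.

Let $T_C(x)$ and $N_C(x)$ be the tangent and normal cones of convex analysis, and put
$$W(x):=\nabla f(x)+N_C(x)\qquad(x\in C).$$
We call $x$ a *KKT point* if $0\in W(x)$. For $w\in W(x)$ one has
$$\langle w,e\rangle\le\langle\nabla f(x),e\rangle\quad\forall e\in T_C(x), \tag{2.2}$$
with equality if also $-e\in T_C(x)$. The letter $c$ denotes positive constants that may change from line to line.

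A *decomposition* is a representation $f=g-h$ in which $g,h$ are convex polynomials and $g$ is strongly convex.

**DC algorithm.** Choose $x^0\in\mathbb R^n$. For $k\ge0$, let $x^{k+1}$ be the unique solution of
$$\min\{g(x)-\langle\nabla h(x^k),x\rangle: x\in C\}.$$

Every polynomial has decompositions (see also [1]). Indeed, let $\kappa(x)=\frac12\|x\|^2+\|x\|^{2p}$ with an integer $p\ge2$ such that $2p\ge\deg f$. For large $\rho$ one can take $g=\rho\kappa$ or $h=\rho\kappa$. For quadratic $f$, the same two choices with $\kappa(x)=\frac12\|x\|^2$ give Algorithms A and B of [10].

Fix a decomposition. Let $u$ be $g+h$ minus its first-order Taylor polynomial at $0$. Put
$$\Delta^k:=x^{k+1}-x^k,\qquad E_k:=\Big(\int_0^1\langle\nabla^2u(x^k+\tau\Delta^k)\Delta^k,\Delta^k\rangle\,d\tau\Big)^{1/2}.$$
We repeatedly use the equivalence of all norms on the space of univariate polynomials of bounded degree.

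**Lemma 2.1.** *If $x^k\in C$, which holds for all $k\ge1$, then:*

(a) *$f\le f(x^k)$ on the segment $[x^k,x^{k+1}]$;*

(b) *$\|\Delta^k\|\le cE_k$ and $E_k^2\le c\,(f(x^k)-f(x^{k+1}))$;*

(c) *$w^{k+1}:=\nabla h(x^k)-\nabla h(x^{k+1})$ belongs to $W(x^{k+1})$.*

*Moreover, every cluster point of $\{x^k\}$ is a KKT point.*

*Proof.* The convex function $g(x)-h(x^k)-\langle\nabla h(x^k),x-x^k\rangle$ majorizes $f$, equals $f(x^k)$ at $x^k$, and is minimized over $C$ at $x^{k+1}$. This gives (a).

The optimality condition $\nabla h(x^k)-\nabla g(x^{k+1})\in N_C(x^{k+1})$ gives (c). Together with Taylor's formula, it also gives
$$f(x^k)-f(x^{k+1})\ge\int_0^1\big\langle(\tau\nabla^2g+(1-\tau)\nabla^2h)(x^k+\tau\Delta^k)\Delta^k,\Delta^k\big\rangle d\tau.$$
Both Hessian terms are nonnegative polynomials in $\tau$, so the weights $\tau$ and $1-\tau$ can be removed at the cost of a constant factor. With the strong convexity of $g$, this proves (b).

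If a cluster point exists, then $\lim f(x^k)$ is finite and $\Delta^k\to0$. The last assertion follows from (c), since $W$ has a closed graph. $\square$

Parts (b) and (c) of the next lemma are essentially in [16, Section 2]. A short proof is included for completeness.

**Lemma 2.2.** *Let $\psi$ be a convex polynomial with $\psi(0)=0$ and $\nabla\psi(0)=0$. Put $V_\psi(x):=\langle\nabla\psi(x),x\rangle-\psi(x)$. Then:*

(a) *$c^{-1}\psi\le V_\psi\le c\psi$, and $\psi(x+y)+\langle\nabla^2\psi(x)y,y\rangle\le c(\psi(x)+\psi(y))$ for all $x,y$;*

(b) *$\|\nabla\psi(x)\|=o(\psi(x))$ as $\psi(x)\to\infty$;*

(c) *there are orthogonal projections $\pi_1,\pi_2$ such that $\psi=\psi\circ\pi_1$, $\deg(\psi-\psi\circ\pi_2)\le2$, and*
$$\|\pi_mx\|^{m+1}\le c(1+\psi(\pi_mx))\qquad(m=1,2).$$

*Proof.* For $\phi(\tau)=\psi(\tau x)$ we have $\phi''\ge0$ and
$$\psi(x)=\int_0^1(1-\tau)\phi''d\tau,\quad V_\psi(x)=\int_0^1\tau\phi''d\tau,\quad \psi(2x)=\int_0^2(2-\tau)\phi''d\tau.$$
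These three numbers are norms of $\phi''$, so they are comparable. For the same reason, the homogeneous components $\psi_j$ of $\psi$ satisfy $|\psi_j|\le c\psi$. For $\tau\in[0,1]$, convexity now gives
$$0\le\psi(x+\tau y)\le\tfrac12\psi(2x)+\tfrac12\psi(2y)\le c(\psi(x)+\psi(y)).$$
This also bounds the second derivative in $\tau$ at $0$, which proves (a).

Since $\langle\nabla\psi(x),y\rangle\le\psi(x+y)$, taking $\|y\|=R$ gives $\|\nabla\psi(x)\|\le c\psi(x)/R+c_R$, with $c$ independent of $R$. This proves (b).

Let $D_m$ be the set of vectors $e$ with $\psi_j(e)=0$ for all $j>m$. It is a subspace by (a). Let $\pi_m$ be the projection onto $D_m^\perp$. The function $\sum_{j>m}|\psi_j|$ is positive on the unit sphere of $D_m^\perp$, and this gives the growth estimate.

If $e\in D_1$, then $\psi(x+\tau e)$ is bounded in $\tau$ by (a), hence constant. If $e\in D_2$, then (a) gives
$$\psi(x+\tau e)=\psi(x)+\tau\partial_e\psi(x)+\tfrac12\tau^2\partial_e^2\psi(x),$$
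where the polynomial $\partial_e^2\psi$ is bounded, hence constant. Convexity in $x$ for every real $\tau$ forces $\partial_e\psi$ to be affine. This proves (c). $\square$

We measure $w\in W(x)$ either by $\|w\|$ or by the norm
$$\|w\|_x:=\max\{|\langle w,y\rangle|: u(y)\le1+u(x)\},$$
which is adapted to the decomposition. Since $\{u\le1\}$ contains a ball about $0$, we have $\|w\|\le c\|w\|_x$.

**Definition 2.3.** Let $N(x,w)$ be $\|w\|$ or $\|w\|_x$. The *uniform Łojasiewicz inequality* holds for $N$ at the level $f_0\in\mathbb R$ if there are $c,\eta>0$ and $\theta\in(\frac12,1)$ such that
$$(f(x)-f_0)^\theta\le c\,N(x,w)$$
for all $x\in C$ with $f_0<f(x)<f_0+\eta$ and all $w\in W(x)$. No bound on $\|x\|$ is imposed.

We need two standard facts of semialgebraic geometry [6]. First, a semialgebraic family of nonempty sets has a semialgebraic selection. Second, a semialgebraic function of a small variable $r>0$ is given by a convergent Puiseux series. Such a function is therefore $C^1$, monotone, and of constant sign for small $r$. If $z(r)$ is semialgebraic and bounded, then $rz'(r)\to0$. All statements about curves below refer to sufficiently small $r>0$.

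The selection argument in the next lemma goes back to Kurdyka [15].

**Lemma 2.4.** *If the uniform Łojasiewicz inequality fails for $N$ at $f_0$, then there is a semialgebraic curve $(x(r),w(r))$ with*
$$x(r)\in C,\quad f(x(r))=f_0+r,\quad w(r)\in W(x(r)),\quad N(x(r),w(r))=O(r). \tag{2.3}$$
*Such a curve has no semialgebraic representation $x(r)=z(r)+\sum_j\mu_j(r)e_j$, with a finite and possibly empty sum, in which $z$ is bounded and, for all $j$,*
$$\mu_j(r)\to+\infty,\qquad\pm e_j\in T_C(x(r)),\qquad\langle\nabla f(x(r)),e_j\rangle\ge0. \tag{2.4}$$

*Proof.* Let $m(r)$ be the infimum of $N(x,w)$ over $x\in C$ with $f(x)=f_0+r$ and $w\in W(x)$. The inequality holds if $m(r)=+\infty$ for small $r$, or if the leading Puiseux exponent of $m$ is less than $1$. Otherwise $m(r)<cr$, and a selection gives (2.3).

Since $\pm x'(r)\in T_C(x(r))$, (2.2) yields $\langle w,x'\rangle=\langle\nabla f(x),x'\rangle=1$. Under (2.4) we have $\mu_j'\le0$ and $\langle w,e_j\rangle\ge0$. Hence $1\le\langle w,z'\rangle=O(r\|z'\|)\to0$, a contradiction. $\square$

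## 3. Positivity Theorem

Let $T$ be a symmetric trilinear form, and let $e_1,\dots,e_M$ be linearly independent vectors. For $\varepsilon>0$ put $v_i(\varepsilon):=\sum_{l\le i}\varepsilon^le_l$ and
$$K_\varepsilon:=\operatorname{pos}\{v_1(\varepsilon),\dots,v_M(\varepsilon)\}=\Big\{\sum_l y_le_l:\ y_M\ge0,\ y_{l+1}\le\varepsilon y_l\ \text{ for } l<M\Big\},$$
where pos denotes the generated convex cone. The degree three enters through the following lemma.

**Lemma 3.1.** *Suppose that $T(x,x,x)\ge0$ on $K_{\varepsilon_0}$ for some $\varepsilon_0>0$. Then $T(v_i(\varepsilon),v_j(\varepsilon),v_k(\varepsilon))\ge0$ for all $i,j,k$ and all small $\varepsilon>0$.*

*Proof.* Put $T_{ijk}=T(e_i,e_j,e_k)$, and order the set $\Sigma=\{(i,j,k):T_{ijk}\ne0\}$ componentwise. We claim that $T_{ijk}>0$ for every minimal element of $\Sigma$.

By symmetry, assume $i\le j\le k$. Set
$$\omega_l=3\ \ (l\le i),\qquad\omega_l=1\ \ (i<l\le j),\qquad\omega_l=0\ \ (l>j).$$
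For $t\ge1$, the point $x_t=\sum_{l\le k}\varepsilon_0^lt^{\omega_l}e_l$ lies in $K_{\varepsilon_0}$. In the expansion of $T(x_t,x_t,x_t)$, the triple $(i,j,k)$ and its permutations contribute a term of degree at least $4$ in $t$.

Consider any other triple $i'\le j'\le k'\le k$ in $\Sigma$. By minimality, $i'>i$ or $j'>j$. Its degree in $t$ is at most $1+1+1$ in the first case, and at most $3+0+0$ in the second. Letting $t\to\infty$ proves the claim.

For arbitrary $i,j,k$ we have
$$T(v_i(\varepsilon),v_j(\varepsilon),v_k(\varepsilon))=\sum_{i'\le i,\ j'\le j,\ k'\le k}\varepsilon^{i'+j'+k'}T_{i'j'k'}.$$
The nonzero terms of lowest order, if there are any, come from minimal elements of $\Sigma$. They are positive, and the lemma follows. $\square$

A *generalized simplex* is a set
$$S=\Big\{\sum_{i\in I\cup J}\lambda_ip_i:\ \lambda\ge0,\ \sum_{i\in I}\lambda_i=1\Big\},$$
where $I\ne\emptyset$ and $J$ are disjoint index sets, and the vectors $(p_i,1)$, $i\in I$, and $(p_j,0)$, $j\in J$, are linearly independent. The coordinates $\lambda$ are affine functions of $x\in S$.

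We say that $f$ is *certified on $S$* if $f(x)=F(\lambda)$ on $S$, where $F$ is a homogeneous cubic polynomial with nonnegative coefficients. For $J=\emptyset$, this means that the degree-three Bernstein coefficients of $f$ on $S$ are nonnegative.

**Theorem 3.2.** *A polynomial $f$ of degree at most three is nonnegative on a nonempty polyhedron $P$ if and only if $P$ is the union of finitely many generalized simplices on each of which $f$ is certified.*

*Proof.* Sufficiency is clear. Suppose that $f\ge0$ on $P$. The polyhedral cone
$$K=\{(x,\tau): Ax\ge\tau b,\ \tau\ge0\}$$
is the closure of the cone generated by $P\times\{1\}$. Write the homogenization $\tau^3f(x/\tau)$ as $T(\zeta,\zeta,\zeta)$, where $\zeta=(x,\tau)$ and $T$ is symmetric and trilinear. It is nonnegative on $K$.

Call a cone *good* if it is generated by linearly independent vectors $v_i\in K$ with $T(v_i,v_j,v_k)\ge0$ for all $i,j,k$. The cone $\{0\}$ counts as good. It suffices to cover $K$ by finitely many good cones. Indeed, after the generators are scaled to have last coordinate $1$ or $0$, the nonempty sections by $\{\tau=1\}$ are the required simplices.

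Suppose that no finite cover exists. The sets $K\setminus G$, with $G$ good, then have the finite intersection property, so they belong to an ultrafilter $\mathcal U$ on $K$. We attach to $\mathcal U$ an orthonormal sequence of directions. This is a known device; see, e.g., [24].

Given $e_1,\dots,e_l$, where $l\ge 0$, let $\sigma_l(\zeta)$ be the component of $\zeta$ orthogonal to them. If $\{\zeta\in K:\sigma_l(\zeta)=0\}\in\mathcal U$, stop and put $M=l$. Otherwise use the compactness of the unit sphere to define
$$e_{l+1}:=\lim_{\mathcal U}\sigma_l(\zeta)/\|\sigma_l(\zeta)\|.$$
The process stops with $M\le n+1$, and $M\ge1$ because $\{0\}$ is good.

Put $y_l=\langle\zeta,e_l\rangle$. Along $\mathcal U$ we have $y_l/\|\sigma_{l-1}\|\to1$ for $l\le M$, and $y_{l+1}/\|\sigma_{l-1}\|\to0$ for $l<M$. So $\zeta=\sum_ly_le_l$ with all $y_l>0$ on a member of $\mathcal U$, and $y_{l+1}/y_l\to0$. Therefore
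$$K\cap K_\varepsilon\in\mathcal U\quad\text{for every }\varepsilon>0. \tag{3.1}$$

Let $\ell\ge0$ be one of the finitely many linear inequalities defining $K$. If some $\ell(e_l)$ is nonzero, the first such number equals $\lim_{\mathcal U}\ell(\zeta)/y_l$, so it is positive. Hence $\ell(v_i(\varepsilon))\ge0$ for all $i$ and all small $\varepsilon$.

Thus $K_\varepsilon\subset K$ for small $\varepsilon$. By Lemma 3.1, $K_\varepsilon$ is good for small $\varepsilon$. Then $K\setminus K_\varepsilon\in\mathcal U$, which contradicts (3.1). $\square$

**Remark 3.3.** If $f$ is certified on $S$, then its zero set in $S$ is a union of faces. The polynomial $(x_2-x_1^2)^2$ on $[0,1]^2$ therefore shows that Theorem 3.2 has no analogue in degree four.

## 4. Łojasiewicz Inequalities on Unbounded Sets

We begin with cubic programs.

**Theorem 4.1.** *If the objective of a cubic program is bounded below on $C$, then the uniform Łojasiewicz inequality holds for $\|w\|$ at every level.*

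*Proof.* Otherwise there is a curve satisfying (2.3). Apply Theorem 3.2 to $f-\inf_Cf$. For small $r$ the curve stays in one of the simplices, say $x(r)=\sum_i\lambda_i(r)p_i$.

Each $\lambda_j$ is bounded or tends to $+\infty$. In the second case $j\in J$ and $\lambda_j>0$. Hence $\pm p_j\in T_C(x(r))$ and
$$\langle\nabla f(x(r)),p_j\rangle=\partial_jF(\lambda(r))\ge0.$$
Collecting the bounded terms into $z(r)$ gives a representation excluded by Lemma 2.4. $\square$

The case of one nonlinear constraint will be reduced to the following lemma, applied to a Lagrange function.

**Lemma 4.2.** *Let $L$ be the sum of a convex polynomial and a polynomial of degree at most two. There is no semialgebraic curve with $L(x(r))=f_0+r$ and $\nabla L(x(r))=O(r)$.*

*Proof.* By Lemma 2.2(c), up to a constant,
$$L(x)=\tfrac12\langle Hx,x\rangle+\langle p,x\rangle+\psi(\pi x).$$
Here $H$ is symmetric, $\psi$ is convex, $\pi$ is an orthogonal projection, and $\|\pi x\|^3\le c(1+\psi(\pi x))$. Along such a curve,
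$$Hx+\pi\nabla\psi(\pi x)=O(1). \tag{4.1}$$
Let $Z=\{y:Hy=\pi Hy\}$. Since $Hx-\pi Hx$ is bounded, the projection $\bar x$ of $x$ onto $Z$ satisfies $x-\bar x=O(1)$. Choose $\hat x\in Z$ with $\pi\hat x=\pi\bar x$ and $\|\hat x\|\le c\|\pi\bar x\|$. Then
$$\langle Hx,\hat x\rangle=\langle\pi x,H\hat x\rangle=O(1+\|\pi x\|^2).$$
Taking the inner product of (4.1) with $\hat x$ and using convexity, we get
$$\psi(\pi x)-\psi(\pi x-\pi\bar x)\le\langle\nabla\psi(\pi x),\pi\hat x\rangle=O(1+\|\pi x\|^2).$$
Thus $\pi x$ is bounded, and so is $Hx$ by (4.1).

It follows that the component $z(r)$ of $x(r)$ orthogonal to $\ker H\cap\ker\pi$ is bounded. For $e$ in this subspace, $\langle\nabla L,e\rangle$ is the constant $\langle p,e\rangle$, which vanishes because $\nabla L(x(r))\to0$. Hence
$$1=\langle\nabla L(x),x'\rangle=\langle\nabla L(x),z'\rangle\to0,$$
a contradiction. $\square$

**Theorem 4.3.** *Let $s=1$ and $\deg f\le2$, and let $f$ be bounded below on $C$. For every decomposition, the uniform Łojasiewicz inequality holds for $\|w\|_x$ at every level.*

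*Proof.* Suppose that a curve satisfies (2.3) with $N(x,w)=\|w\|_x$. In particular, $w=O(r)$.

*Step 1: estimates along the Puiseux directions.* Write
$$x(r)=\sum_{i=1}^M\xi_ir^{-\alpha_i}+O(1),\qquad\alpha_1>\dots>\alpha_M>0.$$
The function $1+u(x(r))$ is semialgebraic and positive. So there is $c\ge1$ with $u(x(2^{-j}r))\le c(1+u(x(r)))$ for $0\le j<M$. By convexity, $x(2^{-j}r)/c$ is admissible in the definition of $\|\cdot\|_{x(r)}$. Hence $\langle w(r),x(2^{-j}r)\rangle=O(r)$. Inverting the Vandermonde matrix $(2^{j\alpha_i})$ gives
$$\langle w(r),\xi_i\rangle=O(r^{1+\alpha_i})\qquad(i=1,\dots,M). \tag{4.2}$$

The curve stays in the relative interior of one face of $P$, and the $\xi_i$ are parallel to this face. Restrict the problem to the affine hull of the face, and project $w$ accordingly. This preserves (4.2), the first three conditions in (2.3), and $w=O(r)$, which are all that we use below. So we may assume that $x(r)\in\operatorname{int}P$.

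Write $\gamma=\gamma_1$ and $\nabla f(x)=Qx+q$. If $\gamma(x(r))<0$, then $w=\nabla f(x)$, contrary to Lemma 4.2. Thus $\gamma(x(r))=0$.

*Step 2: a representation of the curve.* Write $\gamma(x)=\psi(x)-\langle a,x\rangle+\gamma(0)$, with $\psi$ and $\pi_1$ as in Lemma 2.2. Put
$$t=t(r):=\psi(x(r))=\langle a,x(r)\rangle-\gamma(0)\ge0.$$
Then $\|\pi_1x\|^2=O(1+t)$. For some closed orthant $\mathcal O$, the curve lies in the polyhedron
$$P'=\{x\in P:\ \langle a,x\rangle\ge\gamma(0),\ \pi_1x\in\mathcal O\}.$$

Write $P'$ as a polytope plus a finitely generated cone, and represent $x(r)$ semialgebraically in this way. The images of the generators under $\pi_1$ lie in $\mathcal O$. Hence the generators with nonzero image have coefficients $O(1+\|\pi_1x\|)$. Let $\Gamma$ be the convex cone generated by the others.

For $e\in\Gamma$ we have $\langle a,e\rangle\ge0$ and $\gamma(y+\tau e)=\gamma(y)-\tau\langle a,e\rangle$. So $e$ is a recession direction of both $P$ and $C$. Since $f$ is bounded below on $C$, we get $\langle Qe,e\rangle\ge0$ and
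$$\langle Qe,e\rangle=0\ \Longrightarrow\ \langle\nabla f(y),e\rangle\ge0\quad\forall y\in C. \tag{4.3}$$

Apply Theorem 3.2 to $\langle Qy,y\rangle$ on $\Gamma$. In each simplex, $2\langle Qp_i,p_j\rangle=\partial_i\partial_jF\ge0$ for $i,j\in J$. After absorbing the bounded terms into $z$, we obtain a semialgebraic representation
$$x=z+\sum_j\mu_je_j,\qquad z\in P,\quad\|z\|^2=O(1+t),\quad\mu_j\to+\infty,$$
where $e_j\in\Gamma$ and $Q_{ij}:=\langle Qe_i,e_j\rangle\ge0$. Put $\ell_j(y):=\langle\nabla f(y),e_j\rangle$.

*Step 3: $t$ tends to infinity.* Suppose that $t$ is bounded. Then $z$ and $\langle a,x\rangle$ are bounded, so $\langle a,e_j\rangle=0$ for all $j$. Hence $\pm e_j\in T_C(x)$.

If $Q_{jj}=0$, then $\ell_j(x)\ge0$ by (4.3). If $Q_{jj}>0$, then $\ell_j(x)\ge\ell_j(z)+\mu_jQ_{jj}\to+\infty$. Thus (2.4) holds, which the argument of Lemma 2.4 excludes. Therefore $t\to\infty$, and $\nabla\gamma(x)=o(t)$ by Lemma 2.2(b).

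*Step 4: the multiplier is bounded.* We have $\sum_j\mu_j\langle a,e_j\rangle=t+o(t)$. So some index, say $1$, satisfies $\langle a,e_1\rangle>0$ and $\mu_1\ge t/c$. In particular $\nabla\gamma(x)\ne0$, and therefore
$$w=\nabla f(x)+\lambda\nabla\gamma(x),\qquad\lambda=\lambda(r)\ge0. \tag{4.4}$$
Let $x^-=z+\sum_j\nu_je_j$, where $\nu_1=\mu_1/2$ and $\nu_j=\mu_j$ for $j\ne1$. Then
$$f(x^-)=f(z)+\sum_j\nu_j\beta_j,\qquad\beta_j:=\ell_j(z)+\tfrac12\sum_i\nu_iQ_{ij}.$$
Every index $j$ falls under at least one of the following cases.

- If $Q_{1j}>0$, then $\beta_j\ge0$, since $\ell_j(z)=O(\sqrt t)$ and $\nu_1\ge t/c$.
- If $Q_{1j}=Q_{jj}=0$, choose $\tau$ so large that $z+\tau e_1\in C$. By (4.3), $\beta_j\ge\ell_j(z)=\ell_j(z+\tau e_1)\ge0$.
- If $Q_{jj}>0$, then $\nu_j\beta_j\ge-\ell_j(z)^2/(2Q_{jj})\ge-ct$.

Since $f(z)=O(t)$, we conclude that $f(x^-)\ge-ct$. The index $1$ falls under one of the first two cases, so $\ell_1(x^-)\ge\beta_1\ge0$. Hence
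$$ct\ge f(x)-f(x^-)=\tfrac12\nu_1\big(\ell_1(x)+\ell_1(x^-)\big)\ge\tfrac12\nu_1\ell_1(x).$$
Thus $\ell_1(x)$ is bounded above. By (4.4), $\lambda\langle a,e_1\rangle=\ell_1(x)-\langle w,e_1\rangle$, so $\lambda$ is bounded.

*Step 5: the multiplier is almost constant.* By (4.4) we now have $Qx=o(t)$. Also $\pi_1x=o(t)$. Let $i$ be the first index with $\langle a,\xi_i\rangle\ne0$. Then $t\sim\langle a,\xi_i\rangle r^{-\alpha_i}$, and comparison of the expansions gives $Q\xi_i=0$ and $\pi_1\xi_i=0$. By (4.4) and (4.2),
$$\langle q,\xi_i\rangle-\lambda\langle a,\xi_i\rangle=\langle w,\xi_i\rangle=O(r/t).$$
So $\lambda=\lambda_0+O(r/t)$ for a constant $\lambda_0\ge0$. The function $L=f+\lambda_0\gamma$ then satisfies
$$L(x(r))=f_0+r,\qquad\nabla L(x(r))=w+(\lambda_0-\lambda)\nabla\gamma(x)=O(r).$$
This contradicts Lemma 4.2. $\square$

## 5. Convergence Theorem

The Hessians of $g$ and $h$ may be unbounded, and they may grow at different rates in different directions. We therefore apply the usual summation argument [3] to relative steps first.

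**Lemma 5.1.** *Let $\{x^k\}$ be a DCA sequence for which $f_0=\lim f(x^k)$ is finite, and put $r_k=f(x^k)-f_0$. Suppose that $r_k^\theta\le c\|w^k\|_{x^k}$ for all large $k$, where $\theta\in(\frac12,1)$. Then $\sum_k\|\Delta^k\|<\infty$, the sequence converges to a KKT point $x^*$, and*
$$r_k=O\big(k^{-1/(2\theta-1)}\big),\qquad\|x^k-x^*\|=O\big(k^{-(1-\theta)/(2\theta-1)}\big).$$

*Proof.* If $r_k=0$ for some $k\ge1$, the sequence is constant from then on, by Lemma 2.1(b). So we consider only large $k$, and assume that $0<r_k\le1$.

Put $R(x)=(1+V_u(x))^{1/2}$ and $R_k=R(x^k)$. We have $\nabla V_u(x)=\nabla^2u(x)x$, and $\langle\nabla^2u(x)x,x\rangle\le cR(x)^2$ by Lemma 2.2(a). The Cauchy-Schwarz inequality gives
$$|\langle\nabla R(x),\Delta^k\rangle|\le c\langle\nabla^2u(x)\Delta^k,\Delta^k\rangle^{1/2}.$$
Since $E_k\to0$, integration yields
$$R(x)\le R_k+cE_k\le2R_k\qquad\forall x\in[x^k,x^{k+1}]. \tag{5.1}$$

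Let $u(y)\le1+u(x^{k+1})$. By (5.1) and Lemma 2.2(a), $\langle\nabla^2u(x)y,y\rangle\le cR_k^2$ on this segment. Since $0\preceq\nabla^2h\preceq\nabla^2u$, it follows that
$$|\langle w^{k+1},y\rangle|=\Big|\int_0^1\langle\nabla^2h(x^k+\tau\Delta^k)\Delta^k,y\rangle d\tau\Big|\le cR_kE_k.$$
Consequently,
$$r_{k+1}^\theta\le cR_kE_k,\qquad E_k^2\le c(r_k-r_{k+1}). \tag{5.2}$$

If $r_{k+1}\ge r_k/2$, then (5.2) gives
$$E_k/R_k=E_k^2/(R_kE_k)\le c(r_k-r_{k+1})r_k^{-\theta}.$$
If $r_{k+1}<r_k/2$, the same bound follows from $E_k/R_k\le cr_k^{1/2}\le cr_k^{1-\theta}$. By concavity, in both cases
$$E_k/R_k\le c\big(r_k^{1-\theta}-r_{k+1}^{1-\theta}\big). \tag{5.3}$$

Thus $\sum E_k/R_k<\infty$. Since $R_{k+1}\le R_k(1+cE_k/R_k)$ by (5.1), the sequence $\{R_k\}$ is bounded. Now (5.3) gives
$$\sum_{j\ge k}\|\Delta^j\|\le cr_k^{1-\theta}. \tag{5.4}$$
So $\{x^k\}$ converges, and its limit is a KKT point by Lemma 2.1.

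Finally, (5.2) now reads $r_{k+1}^{2\theta}\le c(r_k-r_{k+1})$. If $r_{k+1}\ge r_k/2$, then
$$r_{k+1}^{1-2\theta}-r_k^{1-2\theta}\ge(2\theta-1)r_k^{-2\theta}(r_k-r_{k+1})\ge 1/c.$$
Otherwise the left-hand side is at least $2^{2\theta-1}-1$. Hence $r_k^{1-2\theta}\ge k/c$ for large $k$. Together with (5.4), this gives both rates. $\square$

We can now state the main convergence result.

**Theorem 5.2.** *Suppose that one of the following conditions holds:*

(a) *$\deg f\le3$, $s=0$, and $f$ is bounded below on $C$;*

(b) *$\deg f\le2$, $s=1$, and $f$ is bounded below on $C$;*

(c) *$\deg f\le1$, and (2.1) has a solution.*

*Then, for every decomposition and every $x^0\in\mathbb R^n$, the DCA sequence converges to a KKT point of (2.1). In cases* (a) *and* (b) *it has finite length.*

*Proof.* In cases (a) and (b), apply Theorem 4.1 or Theorem 4.3 at the level $\lim f(x^k)$, and then Lemma 5.1.

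Case (c) is the classical Bregman proximal point argument [8]. Here $h=g-f$ is strongly convex. Put $D(y,x)=h(y)-h(x)-\langle\nabla h(x),y-x\rangle$. For every solution $\bar x$, (2.2) gives
$$D(\bar x,x^k)-D(\bar x,x^{k+1})=D(x^{k+1},x^k)+\langle w^{k+1},x^{k+1}-\bar x\rangle\ge0.$$
Hence the sequence is bounded. Any cluster point $x^*$ is a KKT point, and so a solution. Then $D(x^*,x^k)$ decreases to $0$, which means that $x^k\to x^*$. $\square$

**Remark 5.3.** In cases (a) and (b), the set of values of $f$ at KKT points is semialgebraic. By Theorems 4.1 and 4.3 it contains no interval, so it is finite. By Theorem 5.2, every feasible value is at least as large as some KKT value. Hence the infimum is attained, and we recover the existence theorems of [2, 16, 23] mentioned in the Introduction.

## 6. Convergence Rate and Asymptotical Stability

In this section (2.1) is a cubic program. At the optimal level, Theorem 3.2 determines the exponents explicitly.

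**Theorem 6.1.** *Suppose that $f_*=\inf_Cf$ is finite, and let $\mathcal S$ be the solution set. There are $c,\eta>0$ such that*
$$\operatorname{dist}(x,\mathcal S)\le c\,(f(x)-f_*)^{1/3},\qquad(f(x)-f_*)^{2/3}\le c\,\|w\|$$
*for all $x\in C$ with $f(x)<f_*+\eta$ and all $w\in W(x)$.*

*Proof.* By Theorem 3.2, it suffices to consider $x$ in one generalized simplex on which $f-f_*=F(\lambda)$ is certified. Let $r=F(\lambda)>0$ be small. Choose $i\in I$ with $\lambda_i\ge1/|I|$.

Let $m_0$ be the least positive coefficient of $F$, and put $\varepsilon=(r/m_0)^{1/3}$. For small $r$ we have $\varepsilon<1/|I|$. Every term of $F(\lambda)$ is at most $r$. So every monomial occurring in $F$ has a factor $\lambda_j\le\varepsilon$.

Replace all coordinates $\lambda_j\le\varepsilon$ by zero, and add to $\lambda_i$ the mass removed from the coordinates in $I$. The new point is feasible, and $F$ vanishes there. Its distance from $x$ is at most $c\varepsilon$. This proves the first estimate.

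Next, some term of $F(\lambda)$ is at least $r/c$. It has a factor $\lambda_j$ with $0<\lambda_j\le\varepsilon$. Nonnegativity of the coefficients and Euler's identity give
$$\partial_jF(\lambda)\ge\frac{r}{c\lambda_j}\ge\frac{r^{2/3}}{c},\qquad0\le\partial_iF(\lambda)\le\frac{3r}{\lambda_i}\le3|I|r.$$
Put $e=p_i-p_j$ if $j\in I$, and $e=-p_j$ if $j\in J$. This direction is feasible at $x$. By (2.2),
$$\|w\|\,\|e\|\ge-\langle\nabla f(x),e\rangle\ge r^{2/3}/c-3|I|r.$$
For small $r$, this proves the second estimate. $\square$

Recall that $x^*$ is a *locally unique solution* if $f(x)>f(x^*)$ for all feasible $x\ne x^*$ near $x^*$. The next theorem does not require $f$ to be bounded below on $C$.

**Theorem 6.2.** *Let $x^*$ be a local solution of a cubic program, and fix any decomposition.*

(a) *If a DCA sequence converges to $x^*$, then*
$$\|x^k-x^*\|=O(k^{-1}),\qquad f(x^k)-f(x^*)=O(k^{-3}).$$

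(b) *If $x^*$ is locally unique, then it is asymptotically stable. That is, for every $\varepsilon>0$ there is $\delta>0$ such that each DCA sequence with $x^0\in C$ and $\|x^0-x^*\|<\delta$ satisfies $\|x^k-x^*\|<\varepsilon$ for all $k$ and converges to $x^*$.*

*Proof.* Apply Theorem 6.1 on the intersection of $C$ with a small cube centered at $x^*$. This does not change the normal cones near $x^*$. Hence
$$(f(x)-f(x^*))^{2/3}\le c\|w\|\qquad\text{for }x\in C\text{ near }x^*,\ w\in W(x). \tag{6.1}$$
Lemma 5.1 with $\theta=2/3$ gives (a).

For (b), decrease $\varepsilon$ so that (6.1) and strict minimality hold on $C\cap\overline B(x^*,\varepsilon)$. Then $x^*$ is the only KKT point in this closed ball. Let $m>f(x^*)$ be the minimum of $f$ over the feasible points of its boundary sphere, with $m=+\infty$ if there are none. Choose $\delta<\varepsilon$ so that $f<m$ on $B(x^*,\delta)$.

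By Lemma 2.1(a), $f<m$ on the whole polygonal line $x^0x^1x^2\cdots$. So this line never meets the sphere. The sequence stays in the ball, and its only possible cluster point is $x^*$. $\square$

For quadratic $f$, part (b) applies to Algorithm B of [10] with every admissible parameter $\rho>\max\{0,-\lambda_1(Q)\}$, where $\lambda_1(Q)$ is the least eigenvalue of $Q$.

## 7. Further Analysis

We first show that Theorem 5.2 covers every class in which solvability implies boundedness. In the remaining classes, no choice of decomposition helps.

**Theorem 7.1.** *Let $d\ge2$ and $d+s\ge4$. There is a solvable problem (2.1), with $\deg f\le d$ and at most $s$ nonlinear constraints, which has the following property. For a nonempty relatively open set $\Omega\subset C$ and for every decomposition, all DCA sequences starting in $\Omega$ satisfy $\|x^k\|\to\infty$.*

*Proof.* Put $\chi(x)=1-2x_1x_2+(x_1+1)^2$. It suffices to treat the three problems below. The last one is adapted from a non-attainment example in [23].

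| $(d,s)$ | Objective $f$ | Constraints |
|---|---|---|
| $(4,0)$ | $x_1^2x_2^2+\chi(x)$ | none |
| $(3,1)$ | $x_3x_2^2+\chi(x)$ | $x_1^2\le x_3$ |
| $(2,2)$ | $x_3x_4+\chi(x)$ | $x_1^2\le x_3,\ x_2^2\le x_4$ |

In each case,
$$f(x)\ge\phi(x_1,x_2):=(x_1x_2-1)^2+(x_1+1)^2\qquad\text{on }C,$$
with equality when all constraints are active. So the optimal value $0$ is attained with $x_1=x_2=-1$.

Let $\Omega=\{x\in C:x_1>0,\ f(x)<2\}$. It is nonempty, since $\phi(\frac14,4)=\frac{25}{16}$. On $\Omega$ we have $(x_1x_2-1)^2<1$, so $x_2>0$. The partial derivatives of $f$ in $x_3$ and $x_4$, when these variables are present, are then positive.

At a KKT point in $\Omega$, all constraints would therefore be active. Differentiation along the surface where they are active would give $\nabla\phi=0$. But $\partial_2\phi=0$ forces $x_1x_2=1$, and then $\partial_1\phi=2(x_1+1)>0$. Thus $\Omega$ contains no KKT point.

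Let $x^0\in\Omega$. Since $f\ge2$ on $C\cap\{x_1=0\}$, Lemma 2.1(a) keeps the sequence in the closed set $\{x\in C:x_1\ge0,\ f(x)\le f(x^0)\}\subset\Omega$. By Lemma 2.1, the sequence has no cluster point. $\square$

**Example 7.2** (the exponents are sharp). Minimize $x^3$ over $[0,\infty)$. Both exponents in Theorem 6.1 are attained. For any decomposition and small $x^0>0$, we have $g'(x^{k+1})=g'(x^k)-3(x^k)^2$. Hence
$$\frac1{x^{k+1}}-\frac1{x^k}\to\frac3{g''(0)},\qquad x^k\sim\frac{g''(0)}{3k}.$$
So the rates in Theorem 6.2 cannot be improved. For $g=\rho\kappa$ or $h=\rho\kappa$ we get $x^k\sim\rho/(3k)$. The number of steps needed for a given small error is thus proportional to $\rho$. A similar dependence is visible in the quadratic experiments of [10].

**Example 7.3** (the Luo-Tseng bound fails). Let $f=x_1x_2^2+x_2$ on $\{x_1\ge0,\ |x_2|\le1\}$. The only KKT point is the solution $(0,-1)$. At the points $(\tau,-1/(2\tau))$, with $\tau\to+\infty$, we have
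$$f=-\frac1{4\tau},\qquad\|\nabla f\|=\frac1{4\tau^2}.$$
So a small residual does not imply closeness to the KKT set. Also, the inequality of Theorem 4.1 fails just below the level $0$, so it must be one-sided. If the constraint $x_1\ge0$ is dropped and $\tau\to-\infty$, the inequality fails above that level. Hence the lower bound on $f$ is needed in Theorem 4.1.

**Example 7.4** (dimension-free exponents need both degree three and minimality). We use the familiar chain of squares; cf. [14]. Let $M\ge2$ and $x_i=\tau^{2^{i-1}}$ for $1\le i\le M$, with small $\tau>0$. The quartic
$$x_M^2+\sum_{i<M}(x_{i+1}-x_i^2)^2$$
has the value $\tau^{2^M}$ at distance at least $\tau$ from its only minimizer. Its error bound exponent is therefore at most $2^{-M}$.

Now consider, on the cube $[-1,1]^{2M-1}$, the cubic
$$f=x_M^2+\sum_{i<M}y_i(x_{i+1}-x_i^2).$$
Put $y_{M-1}=-2x_M$ and $y_{i-1}=2x_iy_i$ for $1<i<M$. Along this curve $f=\tau^{2^M}$ and $\|\nabla f\|=2^M\tau^{2^M-1}$. So at the non-optimal level $0$, the exponent in Theorem 4.1 is at least $1-2^{-M}$.

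The proof of Theorem 3.2 uses compactness. It gives no bound on the number of simplices or on the constants in Theorem 6.1, and we leave effective bounds as an open question.
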